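# How Far Ahead Must Supply Be Predicted to Enlarge the Stability Region of Urban Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability region of a signalized network collects the demands that some control can serve. Lin and Li showed that it grows when the controller predicts the imminent saturation flow rate. Changing phase is free in their theory, so a longer forecast adds nothing. This paper asks how long a forecast is needed when every green begins with, and must outlast, a lost time of $\ell$ intervals. We assume bounded flow rates, independent across movements and i.i.d. over time, and a perfect conflict graph, which covers standard intersections. Exact prediction of $H$ intervals enlarges the region if and only if $H$ exceeds an explicit multiple of $\ell$. A useful enlargement takes much longer. As $\ell\to\infty$, unlimited foresight gains $\Theta(1/\ell)$, and a horizon with $\ell\ll H\ll\ell^2$ recovers only the fraction $\exp\{-(1+o(1))\ell^2/(2\sigma^2H)\}$ of this gain, for an explicit variance $\sigma^2$. Horizons $H\gg\ell^2$ recover almost all of it, and we find the exact exponent of the shortfall when no three movements conflict pairwise. For exponential flow rates, integer $\ell$ and a fixed cycle of mutually conflicting movements, we give the full-foresight capacity region in closed form.

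**Keywords:** stability region; imminent saturation flow rate; prediction horizon; lost time; BackPressure

## 1. Introduction

The rate at which a queue discharges under green changes from one interval to the next. Lin and Li (2023) call its value in the coming interval the *imminent saturation flow rate* (I-SFR), and its mean the M-SFR. They prove that the stability region $\mathcal D_1$ with known I-SFR is larger than the region $\mathcal D_0$ with known M-SFR. The gain comes from moving the green to the movements that are about to discharge well.

Moving the green costs time. Lin and Li calibrate a start-up lost time in their simulations, but their stability regions do not include it. For $\mathcal D_0$ this is harmless, because long cycles make the loss negligible. For $\mathcal D_1$ it is not, because long cycles also average away the fluctuations that prediction exploits. A controller that pays for each change needs to know whether an advantage will last. Is imminent prediction then enough, and if not, how far ahead must one see?

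Let $\gamma(H,\ell)$ be the largest relative increase of admissible demand over $\mathcal D_0$, with prediction horizon $H$ and lost time $\ell$. Section 3 states the assumptions: a perfect conflict graph, independent bounded I-SFRs, and greens that outlast a common lost time. Our contributions are as follows.

- We find the exact threshold $H^*$, proportional to $\ell$, such that $\gamma(H,\ell)>0$ if and only if $H>H^*$ (Theorem 1). In Lin and Li's two-intersection example, a lost time of 2.5 s removes the whole benefit of imminent prediction.
- We prove that, as $\ell\to\infty$, the useful horizon is of order $\ell^2$. We determine the exact exponent of the gain for $\ell\ll H\ll\ell^2$ (Theorem 2). When no three movements conflict pairwise, we also determine the exponent of the shortfall at large multiples of $\ell^2$ (Theorem 3).
- For a fixed cycle of mutually conflicting movements, with exponential I-SFRs and integer $\ell$, we compute the full-foresight capacity region. It does not depend on the order of the cycle (Theorem 4).

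Section 2 reviews earlier work and Section 3 gives the model. Section 4 studies the stability region. Section 5 gives a BackPressure (BP) control that attains it, and an example in which switching-curve BP with exact I-SFR is unstable inside $\mathcal D_0$. Section 6 concludes.

## 2. Related Literature

### 2.1 Stability region with random supply

BP originates with Tassiulas and Ephremides (1992), who also studied scheduling with observed random service (1993). Varaiya (2013) developed it for traffic signals, and Al Asif et al. (2026) review the later work. Lin and Li (2023) describe how the region depends on the ability to predict one interval.

### 2.2 Switching loss

With known constant supply, switching-curve BP retains the full region despite lost time (Wang et al., 2022). The closest results for random supply are due to Çelik, Le and Modiano (2012) and Çelik and Modiano (2015). They show that observing a memoryless channel is useless when switching takes at least one slot. This corresponds to the case $H=1\le\ell$ of Theorem 1.

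For Markov channels they describe the region by state–action frequencies and attain it by frame-based control; see also Bhambay et al. (2025). A forecast window of finitely-valued rates is a Markov chain, so that description applies in principle. Its size is exponential in $H$, however, and it does not display the dependence on $H$ and $\ell$. Proposition 1 adapts their frame-based control.

### 2.3 Value of foresight

Spencer et al. (2014) and Xu (2015) study how much foresight of *arrivals* is needed to reduce delay. Online optimization with switching costs has guarantees that improve like $1/H$ (M. Lin et al., 2012), and inequality (7) below is of that familiar kind.

With unlimited foresight, two movements and a fixed fee per switch, our problem is that of the truncated variation of a random walk (Łochowski and Miłoś, 2013, treat diffusions). The length scale $\ell^2$ and the constant $\sigma^2/4$ are known in that setting, the former going back to Imry and Ma (1975). To our knowledge, the threshold and the two finite-horizon exponents are new. Theorem 4 identifies signal timing with a closed queueing network. It uses the longest-path description of queues in series (Glynn and Whitt, 1991) and the product form of Gordon and Newell (1967).

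## 3. Problem description

### 3.1 Notation

Time is divided into unit intervals $[t,t+1)$. Let $\mathcal M$ be the finite set of movements. A *phase* is any set of mutually compatible movements, and a *conflict group* is a nonempty set of pairwise conflicting movements. The set $\mathcal G$ of green ratios is the convex hull of the indicator vectors of phases. Movement $m$ has I-SFR $s_m(t)\ge0$ and M-SFR $\bar s_m>0$. Thus
$$\mathcal D_0=\{(\bar s_mg_m)_m:g\in\mathcal G\}.$$
We make three assumptions.

**(A1)** $\mathcal G=\{g\ge0:\sum_{m\in C}g_m\le1\text{ for every conflict group }C\}$.

**(A2)** The $s_m(t)$ are bounded, mutually independent, and identically distributed over $t$. Some movement with a conflict has a nonconstant I-SFR.

**(A3)** Every green of a movement lasts at least $\tau=\lfloor\ell\rfloor+1$ intervals, where $\ell\ge0$ is real. During a green $[t,t')$, the movement discharges only on $[t+\ell,t')$.

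Assumption (A1) holds exactly when the conflict graph is perfect (Chvátal, 1975). This includes intersections with disjoint phases, the eight-movement dual-ring intersection, and networks of these. Lost time is charged only to movements that turn from red to green.

We write $\psi_m(t)\in[0,1]$ for the fraction of interval $t$ in which $m$ may discharge, and put
$$\xi_m(t)=\frac{s_m(t)}{\bar s_m}-1,\qquad S_m(y,z)=\int_y^z\xi_m(\lfloor v\rfloor)\,dv .$$
Let $b$ be a common bound on the $|\xi_m(t)|$.

### 3.2 Demand and queueing dynamics

As in Lin and Li (2023), departures and queues obey
$$q_m(t)=\min\{x_m(t),s_m(t)\psi_m(t)\},\qquad x(t+1)=x(t)+a(t)-(I-R(t))q(t).\tag{1}$$
The pairs $(a(t),R(t))$ of arrival vectors and turning matrices are nonnegative, bounded and i.i.d. They are independent of the I-SFRs and unknown when the phase for interval $t$ is chosen. The columns of $R(t)$ sum to at most one. The means are $a$ and $R$, and $R$ has spectral radius below one. The demand vector is $\lambda=(I-R)^{-1}a$.

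The network is *rate stable* if $x(t)/t\to0$ almost surely. It is *strongly stable* if $\limsup_T T^{-1}\sum_{t<T}\mathbb E\|x(t)\|_1<\infty$.

**Definition 1 (Horizon).** A control has horizon $H\in\{0,1,\dots,\infty\}$ if its decision at time $t$ depends only on the $s(t')$ with $t'<t+H$ and on randomness independent of all I-SFRs.

Such a control can use the queue history. Imminent prediction, whether exact or noisy, is covered by $H=1$.

For $w\ge0$, let $J_T(w)$ be the supremum of $\mathbb E\sum_{t<T}\sum_mw_ms_m(t)\psi_m(t)$ over controls with horizon $H$ that start from all red. A green starting after $T-\tau$ gives no service before $T$, so we may assume that all greens end by $T$. Such controls can be concatenated. Hence $J_T$ is superadditive in $T$, and $h(w)=\lim_TJ_T(w)/T$ exists.

**Definition 2 (Stability region and enlargement).**
$$\mathcal D^H=\{\lambda\ge0:w\cdot\lambda\le h(w)\text{ for all }w\ge0\},\qquad \gamma(H,\ell)=\min\{\gamma:\mathcal D^H\subseteq(1+\gamma)\mathcal D_0\}.\tag{2}$$

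Proposition 1 justifies the name. The enlargement is the largest gain over all directions of $\lambda$, with no turning matrix fixed. Since $h$ is monotone and sublinear, it is the support function of $\mathcal D^H$ on $w\ge0$. Holding one phase forever shows that $\mathcal D_0\subseteq\mathcal D^H$. If $\ell=0$, then $\mathcal D^H=\mathcal D_1$ for every $H\ge1$.

## 4. Changes in stability region

### 4.1 The value of a switch

A *switching rule* for a conflict group $C$ is a sequence $k(t)\in C$, chosen with horizon $H$, whose switches are at least $\tau$ apart. A switch is a time $t\ge0$ with $k(t)\ne k(t-1)$. The fixed movement $k(-1)$ is regarded as already discharging. The *surplus* of the rule is
$$G_T=\sum_{t<T}\xi_{k(t)}(t)-\sum_{\text{switches }t<T}\big[\ell+S_{k(t)}(t,t+\ell)\big].\tag{3}$$
Below, $O(1)$ denotes a term bounded uniformly in $T$ and in the rule.

**Lemma 1.** We have $\gamma=\max_C\gamma_C$, where $\gamma_C=\lim_TT^{-1}\sup\mathbb E\,G_T$ and the supremum is over switching rules for $C$.

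**Proof.** Let $w^C_m=1/\bar s_m$ on $C$ and $0$ elsewhere. By (A1), $1+\gamma=\max_Ch(w^C)$.

Given a control, let $k(t)$ be the member of $C$ most recently green, or $k(-1)$ if there is none. Its switches occur at starts of greens, so it is a switching rule. It lets a member of $C$ discharge whenever the control does. Conversely, a control can give $k(-1)$ the green for $\tau$ intervals and then follow any rule, shifted in time. Finally, the $w^C$-weighted service of a rule on $[0,T)$ is $T+G_T+O(1)$. ∎

For finite $H$, the *visible advantage* of switching from $j$ to $k$ at time $t$ is
$$Z_{jk}(t)=S_k\big(t+\min\{\ell,H\},\,t+H\big)-S_j(t,t+H).$$
On average, a switch earns its visible advantage and costs $\ell$, whatever the controller does later.

**Lemma 2.** For finite $H$ and every switching rule,
$$\mathbb E\,G_T=\mathbb E\sum_{\text{switches }t<T}\big[Z_{k(t-1)k(t)}(t)-\ell\big]+O(1).\tag{4}$$

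**Proof.** Put $W_m(t)=S_m(t,t+H)$, so that $\xi_m(t)=W_m(t)-W_m(t+1)+\xi_m(t+H)$. Since $k(t)$ is independent of $\xi(t+H)$, we have $\mathbb E\,\xi_{k(t)}(t+H)=0$. Summation by parts gives
$$\mathbb E\sum_{t<T}\xi_{k(t)}(t)=\mathbb E\sum_{t<T}\big[W_{k(t)}(t)-W_{k(t-1)}(t)\big]+O(1).$$
Only switches contribute on the right. Given the information at time $t$, the mean of $S_k(t,t+\ell)$ is $S_k(t,t+\min\{\ell,H\})$. Substituting in (3) proves (4). ∎

Now fix a conflicting pair $j,k$, and inspect the forecast only at multiples of $\max\{H,\tau\}$. The inspected windows are independent. Switching whenever the visible advantage is at least $\ell+y$, with $y>0$, gives
$$\gamma(H,\ell)\ge\frac{y}{\max\{H,\tau\}}\,\min\big\{\mathbb P(Z_{jk}\ge\ell+y),\ \mathbb P(Z_{kj}\ge\ell+y)\big\}.\tag{5}$$

### 4.2 The shortest horizon that enlarges the region

Let $u_m$ and $d_m$ be the essential supremum and infimum of $s_m/\bar s_m$.

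**Theorem 1.** Assume (A1)–(A3). Then $\mathcal D^H\ne\mathcal D_0$ if and only if
$$H>H^*=\ell\,\min_{\{j,k\}}\frac{u_j+u_k}{u_j+u_k-d_j-d_k},\tag{6}$$
where the minimum is over conflicting pairs whose I-SFRs are not both constant.

We first bound the earnings of one green, and then show that the bound can be approached with positive frequency.

**Proof.** By monotonicity in $H$, it suffices to treat finite $H$. Put
$$e_m=(H-\ell)^+(u_m-1)+H(1-d_m)-\ell .$$
This is negative if $H<\ell$, and equals $(H-\ell)u_m-Hd_m$ otherwise. Thus (6) holds exactly when $e_j+e_k>0$ for some conflicting pair. By independence,
$$\operatorname{ess\,sup}Z_{jk}=(H-\ell)^+(u_k-1)+H(1-d_j).$$

*Step 1.* Suppose that $e_j+e_k\le0$ for all conflicting pairs. If a rule visits $k_0,k_1,\dots,k_n$ in turn, the sum in (4) is at most
$$\sum_{i=1}^ne_{k_i}+O(1)=\frac12\sum_{i=1}^n(e_{k_{i-1}}+e_{k_i})+O(1)\le O(1).$$
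Hence $\gamma_C=0$ for every $C$.

*Step 2.* Suppose that $e_j+e_k>2\varepsilon>0$ for a conflicting pair. At multiples of $\max\{H,\tau\}$, switch between $j$ and $k$ if the visible advantage is within $\varepsilon$ of its essential supremum. The green movement follows a two-state Markov chain with positive switching probabilities. Round trips therefore have positive frequency, and each contributes at least $e_j+e_k-2\varepsilon$ to (4). ∎

Seeing past the lost time is therefore not sufficient. If every I-SFR has the same ratio $r<1$ of minimum to maximum, then $H^*=\ell/(1-r)$.

**Example 1.** In Example 4 of Lin and Li (2023), intervals last 10 s and the I-SFRs are 3 or 4 with equal probability. The conflict graph consists of two paths, so (A1) holds and $H^*=4\ell$.

For $H=1$ and $\ell<1$, a switch from $j$ to $k$ contributes $((1-\ell)s_k-s_j)/3.5$ to (4). This can be positive only when $(s_j,s_k)=(3,4)$, an event of probability $1/4$ independently of the past. Hence
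$$\gamma(1,\ell)=\frac{(1-4\ell)^+}{14}.$$
The enlargement falls from 7.1% without lost time to zero at 2.5 s.

The demand in that example can be stabilized without lost time when the prediction ability is about 0.485 or more. Its conflicting movements 5 and 8 carry $3.621\ldots$ vehicles per interval together. Their joint capacity is $3.5+(1-4\ell)^+/4$. Thus even exact imminent prediction cannot stabilize this demand once the lost time reaches 1.3 s.

### 4.3 The horizon that delivers the gain

Just above $H^*$, profitable switches require extreme forecasts. The next theorem shows when they become frequent enough to matter. Large $\ell$ describes supply that fluctuates quickly relative to the lost time. Put
$$\sigma^2=\max_{j,k\text{ conflicting}}\big(\operatorname{Var}\xi_j+\operatorname{Var}\xi_k\big)>0 .$$

**Theorem 2.** Assume (A1)–(A3), and fix the network and the I-SFR distributions.

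(a) For all $H\ge1$ and $\ell\ge0$,
$$0\le\gamma(\infty,\ell)-\gamma(H,\ell)\le\frac{\ell}{H}\max_mu_m.\tag{7}$$
Moreover, $\gamma(\infty,\ell)=\Theta(1/\ell)$ as $\ell\to\infty$.

(b) If $\ell\to\infty$, $H/\ell\to\infty$ and $H/\ell^2\to0$, then
$$\frac{\gamma(H,\ell)}{\gamma(\infty,\ell)}=\exp\Big\{-(1+o(1))\frac{\ell^2}{2\sigma^2H}\Big\}.\tag{8}$$

The proof is in Appendix B.2. Together with monotonicity in $H$, the theorem shows that the recovered fraction tends to zero if $H/\ell^2\to0$ and to one if $H/\ell^2\to\infty$. The exponent in (8) is set by the most variable conflicting pair, however many other phases are available.

When conflict groups have at most two members, as at two-phase signals, the approach to the full gain can also be determined.

**Theorem 3.** In the setting of Theorem 2, suppose that no three movements conflict pairwise. Then $\ell\,\gamma(\infty,\ell)\to\sigma^2/4$. Let
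$$\delta_\ell(\kappa)=1-\frac{\gamma(\lfloor\kappa\ell^2/\sigma^2\rfloor,\ell)}{\gamma(\infty,\ell)} .$$
Then
$$\lim_{\kappa\to\infty}\frac1\kappa\log\liminf_{\ell\to\infty}\delta_\ell(\kappa)=\lim_{\kappa\to\infty}\frac1\kappa\log\limsup_{\ell\to\infty}\delta_\ell(\kappa)=-\frac{\pi^2}{8}.$$

The proof is in Appendix B.3. Both ends of the transition are thus governed by the number $\kappa=\sigma^2H/\ell^2$. In the stated limits, and to leading order in the exponent, a short forecast recovers the fraction $e^{-1/(2\kappa)}$ and a long one misses the fraction $e^{-\pi^2\kappa/8}$.

### 4.4 $\mathcal D^\infty$: a fixed cycle with full foresight

In one case the whole region can be computed. Consider $n\ge2$ mutually conflicting movements. Exactly one has the green at each time, and the green must pass from $k$ to $k+1$ modulo $n$. For $n=2$ this is no restriction. Let
$$P_N(y)=\sum_{i_1+\dots+i_n=N}y_1^{i_1}\cdots y_n^{i_n},$$
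where the sum is over nonnegative integers.

**Theorem 4.** Assume (A3) with integer $\ell$. In place of (A2), let the $s_m(t)$ be independent exponential variables with means $\bar s_m$. Let $N=n(\ell+1)$ be the minimum cycle length. The capacity region defined by (2), over cyclic controls with $H=\infty$, is
$$\Big\{\lambda\ge0:\ \sum_m\frac{y_m\lambda_m}{\bar s_m}\le\frac{P_N(y)}{P_{N-1}(y)}\ \text{ for all }y\in(0,\infty)^n\Big\}.$$
It does not depend on the order of the cycle, and its enlargement is $(n-1)/N$.

**Proof.** Take $w_k=y_k/\bar s_k$. Let $F_k(t)$ be the largest weighted service through interval $t$ among schedules in which $k$ discharges in that interval. Either $k$ also discharged in interval $t-1$, or it has just completed its lost time. Hence
$$F_k(t)=w_ks_k(t)+\max\{F_k(t-1),\,F_{k-1}(t-\ell-1)\}.\tag{9}$$
We may set $F_k(t)=0$ for $t<0$. This permits a free start in any movement, which a control with full foresight can arrange in $2N$ preliminary intervals. The limit $h(w)$ is therefore unchanged.

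Recursion (9) also describes departure times in a ring of $n$ first-come-first-served stations. Each station initially holds $\ell+1$ customers, and station $k$ has exponential service times of mean $y_k$. By Gordon and Newell (1967), the stationary probability of occupancies $(i_1,\dots,i_n)$ is $\prod_ky_k^{i_k}/P_N(y)$. Station $k$ is thus busy with probability $y_kP_{N-1}/P_N$, and its throughput is $P_{N-1}/P_N$.

It follows that $F_k(t)/t\to P_N/P_{N-1}$ almost surely. Convergence also holds in mean, since $F_k(t)\le\sum_{v\le t}\sum_jw_js_j(v)$. Therefore $h(w)=P_N(y)/P_{N-1}(y)$, which is symmetric in $y$. At $y=(1,\dots,1)$ it equals $(N+n-1)/N$. ∎

## 5. Network control and stability

### 5.1 BP control with a prediction horizon

Divide time into frames of $T$ intervals. At the start of each frame, compute the BP weights $w=(I-R)^{\mathsf T}x$. During the frame, keep movements with $w_m\le0$ red, and use a control that attains $J_T(w^+)$ and ends its greens within the frame. Such a control is found by dynamic programming, separately at each intersection. It uses only the I-SFRs of that frame.

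**Proposition 1.** Assume (A1)–(A3). If a control with horizon $H$ makes the network rate stable, then $\lambda\in\mathcal D^H$. If $\lambda+\varepsilon\mathbf 1\in\mathcal D^H$ for some $\varepsilon>0$, then frame BP is strongly stable for all sufficiently large $T$.

The proof is in Appendix B.4.

### 5.2 Switching-curve BP with predicted I-SFR

Lin and Li (2023) also test switching-curve BP with the predicted I-SFR in place of the M-SFR. For two isolated conflicting movements and queue-length weights, this rule switches from $j$ to $k$ exactly when
$$x_ks_k(t)-x_js_j(t)>\alpha(x_1+x_2)^\beta,\qquad \alpha\ge0,\quad 0\le\beta<1.\tag{10}$$
The threshold is sublinear in the queues, whereas the fluctuations of the left side are linear. Switching therefore need not become rare as congestion grows.

**Proposition 2.** Let the I-SFRs be independent and equal to 3 or 4 with equal probability. Suppose that $1/4<\ell<7/11$, $\lambda_1=\lambda_2$, and
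$$15/4-\ell<\lambda_1+\lambda_2<7/2 .$$
From sufficiently large equal initial queues, the total queue under (10) grows linearly with probability at least $1/2$.

The proof is in Appendix B.5. These demands lie inside $\mathcal D_0$, so Proposition 1 stabilizes them with no prediction at all.

## 6. Conclusion and outlook

With lost time, the value of supply prediction depends on its length as well as its accuracy. Under (A1)–(A3), the region does not grow until the horizon passes an explicit threshold linear in the lost time. For large lost time, a fixed share of the available gain requires a quadratic horizon.

These results concern supply that is independent over time. A persistent disturbance makes an imminent forecast informative about later intervals, so our findings do not contradict the gains in Lin and Li's simulations. Correlated supply remains to be treated, as does the shortfall exponent for larger conflict groups.

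## Appendix A. Table of notations

| Symbol | Description |
|---|---|
| $\ell,\ \tau,\ H$ | lost time, minimum green, prediction horizon |
| $\xi_m,\ S_m$ | relative fluctuation of the I-SFR, and its integral |
| $u_m,\ d_m,\ b$ | upper and lower limits of $s_m/\bar s_m$, bound on $\lvert\xi_m\rvert$ |
| $\mathcal D^H,\ h$ | stability region and its support function |
| $\gamma,\ \gamma_C$ | enlargement of the network and of conflict group $C$ |
| $Z_{jk}$ | visible advantage of a switch |
| $\sigma^2$ | largest sum of relative variances of a conflicting pair |
| $K,\ K_p,\ c$ | positive constants, which may change between lines |

## Appendix B. Proofs

### B.1 Probabilistic tools

In B.1–B.3, constants do not depend on $H$ or $\ell$. Besides standard concentration inequalities and Donsker's theorem, we use two classical facts.

**(F1)** Let $Z$ be a sum of independent centered variables bounded by a fixed constant, and let $v$ be its variance. If $y/\sqrt v\to\infty$ and $y/v\to0$, then $\log\mathbb P(Z\ge y)\sim-y^2/(2v)$. This follows from Kolmogorov's exponential bounds (Stout, 1974, Section 5.2).

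**(F2)** Standard Brownian motion stays in an open interval of length $\Lambda$ for time $\kappa\ge1$ with probability at most $Ke^{-\pi^2\kappa/(2\Lambda^2)}$. From any start in a fixed compact subinterval, it does so and ends in a fixed open subinterval with probability at least $ce^{-\pi^2\kappa/(2\Lambda^2)}$. Both bounds follow from the sine expansion of the killed heat kernel.

For a time span $I$ with integer endpoints, let
$$Q_m(f,I)=\sup\sum_i\big(|S_m(y_i,z_i)|-f\big)^+,$$
where the supremum is over finite families of nonoverlapping subintervals $[y_i,z_i]$ of $I$.

**Lemma 3.** For $f\ge4b$ and $p\ge1$, we have $\|Q_m(f,I)\|_{L^p}\le K_p(f+|I|/f)$.

**Proof.** Mark the left end of $I$. Then successively mark the first integer time at which the walk has moved by at least $f/4$ since the last mark. Up to and including the next mark, the walk stays within $f/4+b\le f/2$ of its last marked value. An interval $(y,z]$ containing $r$ marks therefore has $|S_m(y,z)|\le f+rf/2$. So $Q_m$ is at most $f/2$ times the number of marks.

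The gaps between marks are i.i.d. By Kolmogorov's maximal inequality, each exceeds $f^2/(32b^2)$ with probability at least $1/2$. The number of marks is thus dominated by a sum of $1+\lfloor32b^2|I|/f^2\rfloor$ geometric variables of mean 2. Minkowski's inequality completes the proof. ∎

### B.2 Proof of Theorem 2

*Part (a).* Take a full-foresight control of a conflict group, and cut its greens at the multiples of $H$. Discard pieces shorter than $\tau$ and treat the others as new greens. Each cut loses at most $\ell$ units of discharge time, hence at most $\ell\max_mu_m$ of $w^C$-weighted service. A controller with horizon $H$ sees each block in full at its start, and can use the best schedule within that block. This proves (7).

Grouping (3) by greens, a complete green $[t,t')$ of movement $k$ contributes $S_k(t+\ell,t')-\ell$. The first and last greens obey the same bound up to $O(1)$. Hence
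$$G_T\le\sum_mQ_m(\ell,[0,T])+O(1),$$
and Lemma 3 gives $\gamma(\infty,\ell)\le K/\ell$ for large $\ell$.

For the reverse bound, apply (5) to a pair attaining $\sigma^2$, with $H=\lceil\ell^2\rceil$ and $y=\ell$. By the central limit theorem, both probabilities have a positive limit.

*Part (b), lower bound.* Put $r=\ell^2/H\to\infty$. By (a), it suffices to show that $\log(\ell\gamma)\sim-r/(2\sigma^2)$. For a pair attaining $\sigma^2$, both $Z_{jk}$ and $Z_{kj}$ have variance $(1+o(1))\sigma^2H$. Taking $y=\varepsilon\ell$ in (5) and using (F1),
$$\ell\gamma\ge\varepsilon r\exp\big\{-(1+o(1))(1+\varepsilon)^2r/(2\sigma^2)\big\}.$$

*Part (b), upper bound.* Fix $C$ and divide the decision times into blocks of length $H$. Call a block *active* if $Z_{jk}(t)>\ell$ for some $t$ in it and some $j\ne k$ in $C$. Other blocks contribute at most zero to (4).

Consider consecutive switches $t<t'$ in a block, with $k$ green between them. The two terms of (4) belonging to this green, together with one charge $\ell$, equal
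$$\big[S_k(t+\ell,t')-\ell/2\big]+\big[-S_k(t+H,t'+H)-\ell/2\big].$$
Let $I$ be the span of length $2H$ starting with the block, and put $Q=\sum_mQ_m(\ell/2,I)$. The first brackets involve nonoverlapping intervals, so they sum to at most $Q$. The same holds for the second brackets. The two unpaired end terms, with the remaining charge $\ell$, sum to at most $2Q$.

Every block therefore contributes at most $4Q$, whatever the rule. Lemma 3 gives $\|Q\|_{L^p}\le K_p\ell$. By Hölder's inequality,
$$\ell\gamma_C\le K_p\,r\,\mathbb P(\text{active})^{1-1/p}.\tag{11}$$

Split a block into a fixed number $n$ of nearly equal pieces. At the first time $t_0$ of a piece, Bernstein's inequality and $\ell=o(H)$ give
$$\mathbb P\big(Z_{jk}(t_0)>(1-\varepsilon)\ell\big)\le\exp\big\{-(1-o(1))(1-\varepsilon)^2r/(2\sigma^2)\big\}.$$
Within the piece, $Z_{jk}(t)-Z_{jk}(t_0)$ is a sum of four walk increments, each with a fixed starting point and length at most $H/n+1$. By Hoeffding's maximal inequality, its maximum exceeds $\varepsilon\ell$ with probability at most $Ke^{-c\varepsilon^2nr}$. Choose $n$ so that $c\varepsilon^2n>1/(2\sigma^2)$.

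A union bound over pieces and pairs, followed by (11), yields
$$\limsup\frac{\log(\ell\gamma)}r\le-\Big(1-\frac1p\Big)\frac{(1-\varepsilon)^2}{2\sigma^2}.$$
Letting $p\to\infty$, and $\varepsilon\to0$ in both bounds, proves (8). ∎

### B.3 Proof of Theorem 3

We first treat a single pair $\{1,2\}$, for which $\eta=\xi_2-\xi_1$ has variance $\sigma^2>0$. Let $B(t)=\sum_{v<t}\eta(v)$.

Consider the *fee problem*, in which any sequence $k(t)$ with horizon $H$ is allowed and the payoff is $\sum_{t<T}\xi_{k(t)}(t)$ minus $f$ per switch. Let $\hat\gamma(H,f)$ be the upper limit of the optimal expected payoff divided by $T$. It is nonnegative, nonincreasing and convex in $f$.

*Step 1: full foresight.* Let $V_k(t)$ be the best payoff on $[t,T)$ given $k(t-1)=k$ and all I-SFRs. Put $D_t=V_2(t)-V_1(t)$ and $Y_t=\eta(t)+D_{t+1}$. Then
$$V_1(t)=\xi_1(t)+V_1(t+1)+(Y_t-f)^+,\qquad V_2(t)=\xi_2(t)+V_2(t+1)+(-Y_t-f)^+.\tag{12}$$
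So $D_T=0$, and $D_t$ is $Y_t$ truncated to $[-f,f]$. With $o_t=(|Y_t|-f)^+\le2b$, we have
$$\mathbb E[V_1(0)+V_2(0)]=\sum_{t<T}\mathbb E\,o_t .$$
Also $Y_t^2=D_t^2+2fo_t+o_t^2$, while independence gives $\mathbb EY_t^2=\sigma^2+\mathbb ED_{t+1}^2$. Summing over $t$,
$$\frac{\sigma^2}{4(f+b)}\le\hat\gamma(\infty,f)\le\frac{\sigma^2}{4f}.\tag{13}$$

*Step 2: lost time acts as a fee.* We claim that
$$\sup_H\ \ell\,|\gamma(H,\ell)-\hat\gamma(H,\ell)|\to0.\tag{14}$$
Let $M_t$ be the largest $|S_m(y,z)|$ with $m\in\{1,2\}$ and $t\le y\le z\le t+\tau$. For fixed $\varepsilon>0$, Hoeffding's inequality gives $\mathbb E(M_t-\varepsilon\ell)^+=o(1/\ell)$. Each switch in (3) costs at least $\ell-M_t$. Therefore
$$\gamma(H,\ell)\le\hat\gamma(H,(1-\varepsilon)\ell)+o(1/\ell).$$

Conversely, given any sequence $k$, the sequence $k'(t)=k(\tau\lfloor t/\tau\rfloor)$ is a switching rule with no more switches. Passing from $k$ to $k'$ changes the first sum in (3) by at most $2M_t$ for each switch $t$ of $k$. Each switch $t$ of $k'$ costs at most $\ell+M_t$. Hence
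$$\gamma(H,\ell)\ge\hat\gamma(H,(1+3\varepsilon)\ell)-o(1/\ell).$$
By convexity and (13), $\hat\gamma(H,\cdot)$ is $4\sigma^2/\ell^2$-Lipschitz on $[\ell/2,\infty)$. Letting $\varepsilon\to0$ proves (14). In particular, $\ell\gamma(\infty,\ell)\to\sigma^2/4$.

From now on, set $f=\ell$, $H=\lfloor\kappa\ell^2/\sigma^2\rfloor$ with $\kappa\ge2$, and $L=\lceil\ell^2/\sigma^2\rceil$. Put
$$\Gamma=\ell\,[\hat\gamma(\infty,\ell)-\hat\gamma(H,\ell)].$$

*Step 3: upper bound on $\Gamma$.* Suppose that $B$ has range at least $2\ell$ on $[t+1,t+H]\subseteq[0,T]$. Say that it rises by at least $2\ell$ from $y$ to $z$, where we may choose $y$ to minimize $B$ on $[y,z]$. Iterating $D_v\ge\min\{\ell,\eta(v)+D_{v+1}\}$ backward from $D_z\ge-\ell$ gives $D_y=\ell$. A fall is symmetric. In either case, (12) determines $Y_t$ from the forecast available at time $t$.

At such times, take the action that is optimal with full foresight. At other times, do not switch. Telescoping (12) shows that the total loss relative to full foresight is at most the sum of $o_t$ over those other times.

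Let $I=[t_0,t_0+L]$ and $Q=Q_1(\ell,I)+Q_2(\ell,I)$. Any payoff earned within $I$ is at most $\ell+Q$, so $V_k(t_0)-V_k(t_0+L)\le2\ell+Q$. Summing (12) then gives
$$\sum_{t_0\le t<t_0+L}o_t\le6\ell+3Q,$$
which has $L^p$ norm at most $K_p\ell$ by Lemma 3.

Apart from the last $H$ times, which contribute $O(1)$, a loss in this block requires $B$ to have range below $2\ell$ on $[t_0+L,t_0+H]$. Hölder's inequality and Donsker's theorem give
$$\limsup_{\ell\to\infty}\Gamma\le K_p\,\mathbb P\big(\text{Brownian range on }[0,\kappa-1]\le2\big)^{1-1/p}.$$
A path from zero with range at most 2 lies in one of finitely many fixed open intervals of length $2+\varepsilon$. Apply (F2), and let $\varepsilon\to0$ and $p\to\infty$. This gives
$$\limsup_{\kappa\to\infty}\frac1\kappa\log\limsup_{\ell\to\infty}\Gamma\le-\frac{\pi^2}8 .$$

*Step 4: lower bound on $\Gamma$.* Fix $0<\varepsilon<1/4$ and use blocks of length $2L+H$. Measure time and $B$ from the start of a block, and put $t_1=L$, $t_2=L+H$ and $t_3=2L+H$. Let $A$ be the event that:

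- on $[0,t_1]$, we have $|B|<\ell$, and $B$ goes both above $(1-\varepsilon)\ell$ and below $-(1-\varepsilon)\ell$;
- on $[t_1,t_2]$, we have $|B|<(1-2\varepsilon)\ell$, and $|B(t_2)|<\ell/4$.

Let $U^\pm$ be the event that $\pm(B-B(t_2))$ stays above $-\ell/4$ on $[t_2,t_3]$ and ends above $5\ell$. For any control with horizon $H$, each of these two events is independent of the pair $(A,k(t_1))$.

Suppose that $A$ and $U^+$ occur and that $k(t_1)=1$. Choose an integer $t_0\in(0,t_1)$ with $B(t_0)<-(1-\varepsilon)\ell$. Let $[y,z)$ be the maximal run of movement 1 within $[t_0,t_3)$ that contains $t_1$, and give this run to movement 2. This adds $B(z)-B(y)$ to the payoff. It saves a fee at each end interior to $[t_0,t_3]$, and adds at most one fee at each other end.

We have $B(y)<\ell$, $B(z)>-(1-2\varepsilon)\ell$ and $B(t_3)>4\ell$. The net improvement is therefore at least
$$\begin{cases}
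-(1-2\varepsilon)\ell-\ell+2\ell=2\varepsilon\ell,& y>t_0,\ z<t_3,\\
-(1-2\varepsilon)\ell+(1-\varepsilon)\ell=\varepsilon\ell,& y=t_0,\ z<t_3,\\
4\ell-\ell-2\ell=\ell,& z=t_3 .
\end{cases}$$
The case of $A\cap U^-$ with $k(t_1)=2$ is symmetric.

The first interval of a block is never changed, so improvements in different blocks add. A controller with full foresight can make all of them. Hence
$$\Gamma\ge\frac{\varepsilon\ell^2}{2L+H}\,\mathbb P(A)\min_\pm\mathbb P(U^\pm).$$
After rescaling, these events are open sets of paths. The conditions on the first and last stretches have positive Brownian probability, including when we also require $|B(t_1)|<\ell/4$. Donsker's theorem and (F2) give
$$\liminf_{\ell\to\infty}\Gamma\ge\frac{c_\varepsilon}{\kappa+2}\exp\Big\{-\frac{\pi^2\kappa}{8(1-2\varepsilon)^2}\Big\}.$$
Since $\varepsilon$ is arbitrary, this bound, Step 3 and (14) prove the theorem for one pair.

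*Step 5: the network.* By Lemma 1, $\gamma$ is the maximum of $\gamma_C$ over finitely many pairs. For a pair of variance below $\sigma^2$, $\limsup_\ell\ell\gamma_C(\infty,\ell)$ lies a fixed amount below $\sigma^2/4$. For large $\kappa$, only pairs attaining $\sigma^2$ matter, and each has the stated exponent. ∎

### B.4 Proof of Proposition 1

Suppose that the network is rate stable. Since $x(T)/T$ is bounded, its mean tends to zero. Taking expectations in (1) gives $T^{-1}\mathbb E\sum_{t<T}q(t)\to\lambda$. As $q_m\le s_m\psi_m$, we obtain $w\cdot\lambda\le h(w)$ for every $w\ge0$.

Now let $\lambda+\varepsilon\mathbf 1\in\mathcal D^H$. The functions $J_T/T$ are homogeneous and uniformly Lipschitz. So for all large $T$ and all $w\ge0$,
$$J_T(w)/T\ge h(w)-\tfrac\varepsilon2\|w\|_1\ge w\cdot\lambda+\tfrac\varepsilon2\|w\|_1 .$$
Condition on the past at the start of a frame, with queue $x$ and weights $w$. The I-SFRs of the frame are independent of this past. Queue increments are bounded, so the expected change of $\frac12\|x\|_2^2$ over the frame is at most
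$$K+T\,w\cdot\lambda-\mathbb E\sum_tw\cdot q(t),$$
where constants may now depend on $T$.

If service offered to $m$ goes unused during the frame, then $0<w_m\le x_m\le K$. A green continued from the previous frame only adds service to a movement of positive weight. Hence $\mathbb E\sum_tw\cdot q(t)\ge J_T(w^+)-K$, and the drift is at most $K-\frac12T\varepsilon\|w^+\|_1$.

Finally, $(I-R^{\mathsf T})^{-1}$ is nonnegative, so $0\le x\le(I-R^{\mathsf T})^{-1}w^+$. The drift is thus at most $K-c\|x\|_1$. Summing over frames proves strong stability. ∎

### B.5 Proof of Proposition 2

Start from $x_1=x_2=n$. Put $z=x_1+x_2$, $\Delta=x_1-x_2$ and
$$\Omega=\{z\ge n,\ |\Delta|\le z/10\}.$$
For large $n$, no offered service is unused in $\Omega$, and $\alpha z^\beta<0.15z$ there.

If the green movement has I-SFR 3 and the other has 4, the left side of (10) is at least $z/2-3.5|\Delta|\ge0.15z$, so the rule switches. The mean total service in $\Omega$ is therefore at most
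$$\tfrac14\big(3+4+4+4(1-\ell)\big)=15/4-\ell .$$
Thus $z$ has drift at least $\delta=\lambda_1+\lambda_2-15/4+\ell\in(0,1)$.

If also $\Delta\ge z/20$, movement 1 gets the green unless $(s_1,s_2)=(3,4)$. Its mean service is then at least $11(1-\ell)/4>1$, while that of movement 2 is at most 1. So $\Delta$ has negative drift. The case $\Delta\le-z/20$ is symmetric.

Let $\varepsilon=\delta/200$. By Azuma's inequality and a union bound, for large $n$ the martingale parts of $z$ and $\Delta$ are at most $\varepsilon(n+t)$ in absolute value for all $t$, with probability at least $1/2$. On this event,
$$z(t)\ge n+\delta t/2\tag{15}$$
up to and including the first exit from $\Omega$.

An exit at time $t$ would therefore require, say, $\Delta(t)>z(t)/10$. Let $t'<t$ be the last time with $\Delta<z/20$. The drift bounds give
$$\Delta(t)\le z(t')/20+K+2\varepsilon(n+t),\qquad z(t')\le z(t)+2\varepsilon(n+t).$$
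Hence $\Delta(t)\le z(t)/20+K+3\varepsilon(n+t)$. By (15), this is below $z(t)/10$ for large $n$, a contradiction. So the process never leaves $\Omega$, and (15) holds for all $t$. ∎
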